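# Scheduled vs static perception: the exact worst-case gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can process a measurement quickly and coarsely, or slowly and precisely. Perception scheduling alternates between such modes, and in simulations it can outperform every fixed mode. We determine how large this advantage can be for linear Gaussian plants with a zero-order hold input and a long-run average quadratic cost, when each design uses its best controller. For modes with distinct latencies, all multiples of the shortest one, the supremum over plants of the cost ratio is exactly $\max\{\eta,\zeta\}$. Here $\eta$ and $\zeta$ are the largest factors by which a mode improves on the fastest one in information per second and in penalty per second. If some latency is not such a multiple, the supremum is infinite. For robots made of double integrators, we determine the supremum up to absolute constants. With latencies $h,2h,\dots,Dh$, affine penalties and noise variance proportional to the power $-\alpha\le-1$ of the latency, it stays bounded in $D$ exactly when $\alpha\le2$.

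## 1 Introduction

A perception algorithm that runs for longer usually returns a better estimate. The estimate is also older when it arrives, and the controller is updated less often. A designer can settle this trade-off once, by choosing one perception mode, or can let the robot change modes over time.

Aldana-López, Aragüés and Sagüés [1] developed the second option for linear systems. They constructed scheduling policies that stabilize the expected state, proved that optimal scheduling is NP-hard, and gave a dynamic program that approaches the optimum. In their simulations, scheduling has a lower cost than either static mode. This leaves open how much their method, or any later one, can gain over a well-tuned static design.

We answer this question for the long-run average version of their cost. First, we prove a lower bound for every causal policy when the latencies are multiples of the shortest one. Second, we construct plants that match it, which gives the exact worst-case gain for every set of modes with distinct latencies. Third, we find the order of the worst-case gain for particle robots. As an application, we show that in the mobile robot example of [1], no policy has a lower long-run cost than the fastest mode with its optimal feedback gain.

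### 1.1 Related work

The joint design of controllers and variable-latency estimators was studied in [12]. The law $\Sigma=b/\Delta$ between noise and latency comes from [3], where a fixed latency is optimized. The sampling rate in [3] does not fall as the latency grows, whereas in [1] and here it does. Scheduling with delayed measurements is treated for scalar systems in [9, 13]. The optimality of evenly spaced samples under state feedback is studied in [2]. To our knowledge, the worst-case ratio between static and scheduled perception has not been determined.

Our proofs use several known ideas. The separation of control from measurement scheduling goes back to [10]. Convexity of the error covariance in the measurement precisions underlies the relaxations in [4, 11]. The closest result is the convex lower bound of Le Ny, Feron and Dahleh [8] for sensors without latency, which can be switched arbitrarily fast. Our lower bound adapts this approach to modes that occupy the processor, by recording the age at which information becomes usable. It is also classical that uniform sampling can destroy observability [5] and that nonuniform sampling can restore it [6]. We use these facts in the matching examples.

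### 1.2 Notation

We write $\preceq$ for the semidefinite order and $|\mathbf x|_S^2=\mathbf x^TS\mathbf x$. The probability simplex in $\mathbb R^D$ is $\mathbb F$, and $\mathbf e_i$ is the $i$-th coordinate vector. If a quantity $g^i$ depends on the mode $i$, then $\langle g\rangle_f=\sum_if_ig^i$ for $f\in\mathbb F$. In particular, $m_s(f)=\sum_if_i(\Delta^i)^s$ is the $s$-th moment of the latency. Finally,

$$A_d(t)=e^{At},\qquad B_d(t)=\int_0^te^{As}B\,ds,\qquad W_d(t)=\int_0^te^{As}W_0e^{A^Ts}ds .$$

## 2 Problem statement

We use the model of [1]:

$$d\mathbf x(t)=(A\mathbf x(t)+B\mathbf u[k])\,dt+d\mathbf w(t),\qquad t\in[\tau_k,\tau_{k+1}). \tag{1}$$

Here $\tau_0=0$, $\mathbf x(0)\sim\mathcal N(\bar{\mathbf x}_0,P_0)$, and $\mathbf w$ is an independent Wiener process of intensity $W_0$. At time $\tau_k$ the robot selects a mode $p_k\in\{1,\dots,D\}$ and takes the measurement $\mathbf z[k]=C\mathbf x(\tau_k)+\mathbf n[k]$, with fresh noise $\mathbf n[k]\sim\mathcal N(0,\Sigma^{p_k})$. The measurement is delivered at $\tau_{k+1}=\tau_k+\Delta^{p_k}$.

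A *policy* chooses $p_k$ and $\mathbf u[k]$ as measurable functions of $\mathbf z[0],\dots,\mathbf z[k-1]$. Its cost is

$$\mathcal J=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big\{\int_0^T|\mathbf x(t)|_Q^2\,dt+\lambda_r\sum_{\tau_k<T}r^{p_k}\Big\}. \tag{2}$$

This is the long-run limit of the cost in [1], without the terminal term.

**Assumption 1.** The *plant* $(A,B,C,W_0,Q,\lambda_r,\bar{\mathbf x}_0,P_0)$ has $(A,B)$ and $(A,W_0)$ controllable, $(A,C)$ observable, $B$ of full column rank, $Q,P_0\succ0$ and $\lambda_r\ge0$.

**Assumption 2.** The *menu* $\{(\Delta^i,\Sigma^i,r^i)\}_{i=1}^D$ has $D\ge2$, $0<\Delta^1<\dots<\Delta^D$, $\Sigma^i\succ0$ and $r^i>0$.

Both assumptions hold throughout. A menu is *nested* if every $\Delta^i/\Delta^1$ is an integer. This is the case when latencies are counted in camera frames and the fastest mode takes one frame. Both menus simulated in [1] are nested.

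Let $\mathcal J^\star$ be the infimum of (2) over all policies, and $\mathcal J^i$ the infimum over policies with $p_k\equiv i$. If $\mathcal J^\star<\infty$, the *gain of scheduling* is

$$\mathcal G=\min_i\mathcal J^i/\mathcal J^\star\in[1,\infty].$$

**Problem 3.** Given a menu, find the supremum of $\mathcal G$ over all plants with $\mathcal J^\star<\infty$, and over particle robots.

The answer depends on the information rate $R^i=(\Delta^i\Sigma^i)^{-1}$ and the penalty rate $\rho^i=r^i/\Delta^i$ of each mode. Let $\eta_i$ be the least number such that $R^i\preceq\eta_iR^1$, and set

$$\eta=\max_i\eta_i\ge1,\qquad\zeta=\max_i\rho^1/\rho^i\ge1 .$$

The solution has three parts.

- Section 3 bounds the cost of every policy from below, for nested menus.
- Section 4 gives the exact supremum over all plants.
- Section 5 gives its order for particle robots.

All proofs are in Appendix C.

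## 3 A lower bound for every policy

Let the menu be nested. Put $h=\Delta^1$, $d_i=\Delta^i/h$, $F=A_d(h)$, $G=B_d(h)$ and $W=W_d(h)\succ0$. By Assumption 1, the quadratic form

$$H(\mathbf x,\mathbf u)=\int_0^h|A_d(s)\mathbf x+B_d(s)\mathbf u|_Q^2\,ds$$

is positive definite.

We recall two facts of linear quadratic theory [7]. First, if $(F,G)$ is stabilizable, there are $S,U\succ0$ and $L$ such that $F+GL$ is Schur stable and

$$H(\mathbf x,\mathbf u)+|F\mathbf x+G\mathbf u|_S^2=|\mathbf x|_S^2+|\mathbf u-L\mathbf x|_U^2 . \tag{3}$$

Set $\Xi=L^TUL$ and $c_0=\operatorname{tr}(SW)+\int_0^h\operatorname{tr}(QW_d(s))\,ds$. Second, define

$$\mathcal R_Y(X)=F(X^{-1}+C^TYC)^{-1}F^T+W .$$

If $(F,C)$ is detectable, the iterates of $\mathcal R_{(\Sigma^1)^{-1}}$ converge from every $X\succ0$ to a matrix $P$. The predictor gain $K=FPC^T(CPC^T+\Sigma^1)^{-1}$ makes $F-KC$ Schur stable.

Suppose that a policy spends a fraction $f_i$ of the time in mode $i$. A measurement taken $j$ frames ago is usable only if its mode has $d_i\le j$. Hence the average usable information of age $j$ is

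$$Y_j(f)=h\sum_{i:\,d_i\le j}f_iR^i .$$

Define $\Pi_N(f)=\mathcal R_{Y_1(f)}\circ\cdots\circ\mathcal R_{Y_{N-1}(f)}(W)$.

**Theorem 4.** *Let the menu be nested and $\mathcal J^\star<\infty$. Then $(F,G)$ is stabilizable and $(F,C)$ is detectable. For every policy of finite cost there is $f\in\mathbb F$ such that*

$$\mathcal J\ge\frac{c_0+\operatorname{tr}(\Xi\,\Pi_N(f))}{h}+\lambda_r\langle\rho\rangle_f\qquad\text{for all }N\ge2. \tag{4}$$

*Moreover, $\mathcal J^1=(c_0+\operatorname{tr}(\Xi P))/h+\lambda_r\rho^1$. This value is attained by $\mathbf u[k]=L\hat{\mathbf x}[k]$, where $\hat{\mathbf x}[k]$ is the Kalman prediction of $\mathbf x(\tau_k)$.*

The bound can certify that a static design is exactly optimal, even when slower modes are cheaper to run.

**Corollary 5.** *Let the menu be nested, $\eta=1$ and $\mathcal J^\star<\infty$. Then $\mathcal J^\star=\mathcal J^1$ whenever*

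$$\lambda_r\big(\rho^1-\min_i\rho^i\big)\le\kappa:=\operatorname{tr}(\Xi K\Sigma^1K^T)/h .$$

The law $\Sigma^i=(b/\Delta^i)I$, used in [1], has $\eta=1$. Under this law, with a nested menu and $\lambda_r=0$, scheduling therefore gains nothing on any plant.

## 4 The worst-case gain

**Theorem 6.** *Fix a menu.*

1. *If it is nested, the supremum of $\mathcal G$ over all plants is $\max\{\eta,\zeta\}$. The supremum over plants with $\lambda_r=0$ is $\eta$. Both are approached in state dimension $2D$.*
2. *If it is not nested, there is a plant of dimension $2D+2$ with $\mathcal J^\star<\infty$ and $\mathcal J^1=\dots=\mathcal J^D=\infty$.*

The examples lie within the framework of [1]. They repeat one finite schedule $\gamma$ and use a controller $\mathbf u[k]=L^{p_k}\hat{\mathbf x}[k]$ that halves the expected state at each step. The set $\{\gamma\}$ is thus admissible in the sense of [1]. Nonlinear control and measurement-dependent scheduling cannot raise the worst-case gain any further.

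These examples contain oscillations that the slower static modes cannot observe. The next result shows that the threshold $\eta=1$ does not depend on this effect.

**Proposition 7.** *Suppose that $\eta>1$, and let $i$ be the first mode with $\eta_i>1$. Over planar plants with diagonal $A$ and $\lambda_r=0$,*

$$\sup\mathcal G\ge\frac{\eta_i\Delta^i+\Delta^1}{\Delta^i+\Delta^1}>1 .$$

*For a nested menu with two modes, this supremum therefore lies in $[(2\eta+1)/3,\ \eta]$.*

## 5 Particle robots

A *particle robot* consists of finitely many independent axes. Each axis is a double integrator with position $\xi$, whose acceleration is the input plus white noise of intensity $w$. Its running cost is $q\xi^2+q'\dot\xi^2$. The positive numbers $w,q,q'$ may differ between axes. Mode $i$ measures all positions, with independent errors of variance $\sigma^i$, so we treat $R^i=1/(\Delta^i\sigma^i)$ as a scalar. Define

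$$g=\max_{f\in\mathbb F}\ \min_j\ \max\left\{\frac{\Delta^j}{m_1(f)},\ \frac{(\Delta^j)^3}{m_3(f)},\ \Big(\frac{\langle R\rangle_f}{R^j}\Big)^{3/4},\ \frac{\rho^j}{\langle\rho\rangle_f}\right\}. \tag{5}$$

Taking $f=\mathbf e_1$ shows that $g\ge1$.

**Theorem 8.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every menu, nested or not.*

1. *Every particle robot has $\mathcal G\le c_2g$.*
2. *Some particle robot with two axes has $\mathcal G\ge c_1g$.*
3. *If $\lambda_r=0$ and all axes have the same $w$, then $\mathcal G\le c_2$.*

For power laws, the order of (5) is explicit.

**Corollary 9.** *Let $\Delta^i=ih$ and $\sigma^i=b/(\Delta^i)^\alpha$ for $i=1,\dots,D$, with $\alpha\ge1$. Let $r^i=r_0+r_1\Delta^i>0$ with $r_0,r_1\ge0$. The supremum of $\mathcal G$ over particle robots is within absolute constant factors of $D^{\beta}$, where*

$$\beta=\max\Big\{0,\ \frac{3(\alpha-2)}{3\alpha+1},\ \frac{3(\alpha-4)}{\alpha+3}\Big\}.$$

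These menus have $\eta=D^{\alpha-1}$. For general plants with $\lambda_r=0$, the worst-case gain thus grows with $D$ as soon as precision is superlinear in latency. For particle robots, precision must be superquadratic.

## 6 Examples

### 6.1 Double integrator

The first example of [1] has latencies $0.01$ and $0.1$, variances $0.5$ and $0.01$, and equal penalties. Hence $\eta=5$ and $\zeta=10$. With this menu, the worst-case gain over all plants is $10$, and it is $5$ when $\lambda_r=0$. Planar plants with real eigenvalues already approach $51/11$.

### 6.2 Particle mobile robot

The second example of [1] has three identical axes with mass $\mu=0.1$, weights $q=2$ and $q'=1$, and disturbance intensity $1/2$. Its menu is

$$\Delta^1=\tfrac1{30},\quad\Delta^2=\tfrac4{30},\quad\Sigma^i=(0.2/\Delta^i)I,\quad\rho^1=0.9,\quad\rho^2=0.2,$$

and it uses $\lambda_r=0.1$.

**Proposition 10.** *For this robot, $\mathcal J^\star=\mathcal J^1$ for every $\lambda_r\in[0,0.15]$. This holds whether the disturbance acts on the velocities only or on all six states.*

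This does not contradict the simulations in [1], which use prescribed feedback gains, a finite horizon and a terminal cost. It shows that the advantage seen there disappears in the long run once the fastest mode is given its optimal gain.

## 7 Conclusion

For nested menus, the worst-case value of perception scheduling is fixed by two ratios that can be read from the menu. For particle robots with power-law noise and affine penalties, the gain grows with the number of modes only above the exponent $\alpha=2$. These results concern the long-run average cost and static modes that run without idle time. Finite horizons and the best constants in Theorem 8 remain open.

## Appendix A. Estimation under an arbitrary policy

**Lemma A.1** (cf. [10])**.** *Under any policy, $\mathbf x(t)$ is Gaussian conditionally on the measurements delivered by time $t$. Its conditional covariance is*

$$\hat P(t)=A_d(t-\tau_k)\hat P[k]A_d(t-\tau_k)^T+W_d(t-\tau_k),\qquad t\in[\tau_k,\tau_{k+1}),$$

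*where $\hat P[0]=P_0$ and, with $\Delta=\Delta^{p_k}$,*

$$\hat P[k+1]=A_d(\Delta)\big(\hat P[k]^{-1}+C^T(\Sigma^{p_k})^{-1}C\big)^{-1}A_d(\Delta)^T+W_d(\Delta).$$

*Proof.* Given $\mathbf z[0],\dots,\mathbf z[k-1]$, the quantities $\tau_k$, $p_k$ and $\mathbf u[k]$ are constants. The claim follows by induction from (1) and Gaussian conditioning. ∎

Thus $\hat P(t)$ depends only on the realized schedule. To bound it, we may treat that schedule as deterministic and the input as zero. Also, $\mathbb E|\mathbf x(t)|_Q^2\ge\mathbb E\operatorname{tr}(Q\hat P(t))$.

Every sequence of horizons $T\to\infty$ has a subsequence along which

$$\frac{\Delta^i}{T}\,\mathbb E\,\#\{k:\tau_k<T,\ p_k=i\}\to f_i\qquad(i=1,\dots,D)$$

for some $f\in\mathbb F$. We call such an $f$ an *occupation vector* of the policy.

## Appendix B. Weakly disturbed plants

Let $A_0$ be a real normal matrix with spectrum in the closed right half-plane, such that $\int_0^{\Delta^i}e^{A_0s}ds$ is invertible for every $i$. For nonzero vectors $\mathbf v,\mathbf c$ and small $a>0$, consider

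$$A=A_0+aI,\quad B=I,\quad C=\mathbf v\mathbf c^T,\quad W_0=P_0=a^3I,\quad\bar{\mathbf x}_0=0 . \tag{B.1}$$

Put $\nu_i=\mathbf v^T(\Sigma^i)^{-1}\mathbf v$. For a given mode $i$, a suitable $\mathbf v$ gives $\nu_i/\Delta^i=\eta_i\nu_1/\Delta^1$.

Fix a periodic schedule and extend it periodically to negative times. Let $\bar\nu$ be the sum of the $\nu_{p_k}$ over one period, divided by the duration of the period. Define

$$Z_a(t)=\sum_{l\in\mathbb Z:\ \tau_{l+1}\le t}\nu_{p_l}\,e^{-A^T(t-\tau_l)}\mathbf c\mathbf c^Te^{-A(t-\tau_l)} .$$

Since $\|e^{-As}\|\le e^{-as}$, we have $Z_a(t)=O(1/a)$ uniformly in $t$.

**Lemma B.1.** *For all $t\ge0$,*

$$\hat P(t)\succeq\big(Z_a(t)+a^{-3}e^{-2at}I\big)^{-1}.$$

*Suppose also that $Z_a(t)\succ0$ for all $t$ and all small $a$. Then, for small $a$ and all $t\ge0$, we have $\hat P(t)\preceq Z_{a'}(t)^{-1}$, where $a'=a+a^{3/2}$.*

*Proof.* Replacing $W_0$ by zero can only decrease $\hat P(t)$. After this replacement, $\hat P(t)^{-1}$ equals $e^{-A^Tt}P_0^{-1}e^{-At}$ plus the terms of $Z_a(t)$ with $l\ge0$. This proves the first bound.

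The matrix $Z_{a'}^{-1}$ satisfies the recursion of Lemma A.1 with drift $A+a^{3/2}I$ and no disturbance. Let $X$ be either $Z_{a'}(\tau_k)^{-1}$ or $(Z_{a'}(\tau_k)+\nu_{p_k}\mathbf c\mathbf c^T)^{-1}$. Then $X\succeq\epsilon aI$ for some $\epsilon>0$ independent of $a$ and $k$. Since $W_d(s)=O(a^3s)$, for small $a$ and $0\le s\le\Delta^D$ we get

$$\big(e^{2a^{3/2}s}-1\big)e^{As}Xe^{A^Ts}\succeq2\epsilon a^{5/2}sI\succeq W_d(s).$$

Thus the extra drift dominates the disturbance in each step. Since $P_0\preceq Z_{a'}(0)^{-1}$ and the recursion is monotone, the second bound follows by induction. ∎

We control (B.1) by $\mathbf u[k]=L^{p_k}\hat{\mathbf x}[k]$, where

$$L^i=B_d(\Delta^i)^{-1}\big(\tfrac12I-A_d(\Delta^i)\big).$$

These gains stay bounded as $a\to0$. They give $\hat{\mathbf x}[k+1]=\frac12\hat{\mathbf x}[k]+\boldsymbol\iota_k$. The innovations $\boldsymbol\iota_k$ are centered and uncorrelated, with

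$$\operatorname{cov}\boldsymbol\iota_k=A_d(\Delta^{p_k})\hat P[k]A_d(\Delta^{p_k})^T+W_d(\Delta^{p_k})-\hat P[k+1]. \tag{B.2}$$

Summing a geometric series gives

$$\sum_{k<M}\operatorname{cov}\hat{\mathbf x}[k]\preceq\frac43\sum_{k<M}\operatorname{cov}\boldsymbol\iota_k . \tag{B.3}$$

For $t\in[\tau_k,\tau_{k+1})$ and $\Lambda=A_d(t-\tau_k)+B_d(t-\tau_k)L^{p_k}$, we also have

$$\mathbb E\{\mathbf x(t)\mathbf x(t)^T\}=\hat P(t)+\Lambda\operatorname{cov}(\hat{\mathbf x}[k])\Lambda^T . \tag{B.4}$$

## Appendix C. Proofs

### C.1 Proof of Theorem 4

All sampling instants are multiples of $h$. Let $\mathbf x_\ell=\mathbf x(\ell h)$, and let $\mathbf u_\ell$ be the input on $[\ell h,(\ell+1)h)$. The expected state cost of this frame is $\mathbb EH(\mathbf x_\ell,\mathbf u_\ell)+\int_0^h\operatorname{tr}(QW_d(s))\,ds$. Fix a policy of finite cost. Since $H$ is positive definite,

$$\sum_{\ell<M}\mathbb E|\mathbf x_\ell|^2=O(M). \tag{C.1}$$

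Suppose that $(F,G)$ is not stabilizable. Then $\mathbf y^*F=\lambda\mathbf y^*$ and $\mathbf y^*G=0$ for some $\mathbf y\ne0$ and $|\lambda|\ge1$. This gives $\mathbb E|\mathbf y^*\mathbf x_\ell|^2\ge\ell\,\mathbf y^*W\mathbf y$, contrary to (C.1). Hence (3) is available.

By (C.1), we can choose integers $M\to\infty$ along which $\mathbb E|\mathbf x_M|^2$ is bounded and the horizons $Mh$ define an occupation vector $f$. All limits in $M$ below are along this sequence. The input $\mathbf u_\ell$ is a function of the measurements delivered by time $\ell h$, so

$$\mathbb E|\mathbf u_\ell-L\mathbf x_\ell|_U^2\ge\mathbb E\operatorname{tr}(\Xi\hat P(\ell h)).$$

Also, $\mathbb E|\mathbf x_{\ell+1}|_S^2=\mathbb E|F\mathbf x_\ell+G\mathbf u_\ell|_S^2+\operatorname{tr}(SW)$. Summing (3) over the frames therefore gives

$$\mathcal J\ge\frac1h\Big(c_0+\liminf_M\frac1M\sum_{\ell<M}\mathbb E\operatorname{tr}(\Xi\hat P(\ell h))\Big)+\lambda_r\langle\rho\rangle_f . \tag{C.2}$$

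Next, fix a realized schedule and $\ell\ge N$, and reveal $\mathbf x_{\ell-N}$ to the estimator. This can only lower its error covariance. It also makes the measurements taken at or before frame $\ell-N$ irrelevant. Given $\mathbf x_{\ell-N}$, the vector $(\mathbf x_\ell,\dots,\mathbf x_{\ell-N+1})$ has a precision matrix $\Omega\succ0$ that does not depend on $\ell$. Let $E_j$ select its block $\mathbf x_{\ell-j}$.

Put $Y_j^\ell=(\Sigma^i)^{-1}$ if a mode $i$ with $d_i\le j$ starts at frame $\ell-j$, and $Y_j^\ell=0$ otherwise. Gaussian conditioning gives $\hat P(\ell h)\succeq V(Y^\ell)$, where

$$V(Y)=E_0\Big(\Omega+\sum_{j=1}^{N-1}E_j^TC^TY_jCE_j\Big)^{-1}E_0^T . \tag{C.3}$$

Processing the same information in chronological order shows that $V(Y)=\mathcal R_{Y_1}\circ\cdots\circ\mathcal R_{Y_{N-1}}(W)$.

Matrix inversion is convex in the semidefinite order, so $V$ is convex. The average of $\mathbb EY_j^\ell$ over $N\le\ell<M$ converges to

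$$\sum_{i:\,d_i\le j}\frac{f_i}{d_i}(\Sigma^i)^{-1}=Y_j(f).$$

By Jensen's inequality, every $X\succeq0$ satisfies

$$\liminf_M\frac1M\sum_{\ell<M}\mathbb E\operatorname{tr}(X\hat P(\ell h))\ge\operatorname{tr}(X\Pi_N(f)). \tag{C.4}$$

Taking $X=\Xi$ and using (C.2) proves (4).

Since $Y_j(f)\preceq\eta(\Sigma^1)^{-1}=\eta Y_j(\mathbf e_1)$ and $\Omega\preceq\eta\Omega$, formula (C.3) also gives

$$\Pi_N(\mathbf e_1)\preceq\eta\,\Pi_N(f). \tag{C.5}$$

By (C.1) and (C.4) with $X=I$, the right side is bounded in $N$. The left side is nondecreasing in $N$, so it converges to a fixed point $P$ of $\mathcal R_{(\Sigma^1)^{-1}}$. The fixed point equation can be written as

$$P=(F-KC)P(F-KC)^T+K\Sigma^1K^T+W .$$

As $W\succ0$, the matrix $F-KC$ is Schur stable. Hence $(F,C)$ is detectable.

Finally, a policy with $p_k\equiv1$ has $f=\mathbf e_1$, so (4) shows that $\mathcal J^1$ is at least the stated value. Under $\mathbf u[k]=L\hat{\mathbf x}[k]$, the second moments are bounded and

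$$\mathbb E|\mathbf u_\ell-L\mathbf x_\ell|_U^2=\operatorname{tr}(\Xi\hat P[\ell])\to\operatorname{tr}(\Xi P).$$

Summing (3) shows that the value is attained. ∎

### C.2 Proof of Corollary 5

We have $Y_1(f)=f_1(\Sigma^1)^{-1}$, and $Y_j(f)\preceq(\Sigma^1)^{-1}$ for all $j$. Therefore

$$\Pi_N(f)\succeq\mathcal R_{Y_1(f)}(\Pi_{N-1}(\mathbf e_1))\to\mathcal R_{Y_1(f)}(P).$$

Put $X=P^{-1}+C^T(\Sigma^1)^{-1}C$ and $E=(1-f_1)C^T(\Sigma^1)^{-1}C$. Then $K=FX^{-1}C^T(\Sigma^1)^{-1}$, and convexity gives $(X-E)^{-1}\succeq X^{-1}+X^{-1}EX^{-1}$. Hence

$$\mathcal R_{Y_1(f)}(P)\succeq P+(1-f_1)K\Sigma^1K^T .$$

Substituting in (4), we obtain

$$\mathcal J\ge\mathcal J^1+(1-f_1)\big(\kappa-\lambda_r(\rho^1-\min_i\rho^i)\big)\ge\mathcal J^1 .\qquad∎$$

### C.3 Proof of Theorem 6

**Upper bound.** Let the menu be nested. We have $\rho^1\le\zeta\langle\rho\rangle_f$. Combining this with (4) and (C.5), and letting $N\to\infty$, gives $\mathcal J^1\le\max\{\eta,\zeta\}\mathcal J$ for every policy. If $\lambda_r=0$, it gives $\mathcal J^1\le\eta\mathcal J$.

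**A family of plants.** Let $\Phi\subset\mathbb R$ be a finite set containing $0$, and let $n=2|\Phi|$. In (B.1), let $A_0$ be block diagonal, with one block

$$\omega_\phi\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\omega_\phi=\omega+2\pi\phi,$$

for each $\phi\in\Phi$. Take $\mathbf c=(1,0,1,0,\dots)^T$ and $Q=I/(4na)$.

Call a periodic schedule *separating* if the duration $T$ of its period satisfies $(\phi-\phi')T\notin\mathbb Z$ for all distinct $\phi,\phi'\in\Phi$. Only countably many durations $T>0$ are sums of latencies. We can therefore fix $\omega$ so that $(\omega_\phi+\omega_{\phi'})T\notin2\pi\mathbb Z$ for all these durations and all $\phi,\phi'$. This also gives the invertibility required in Appendix B.

The matrix $e^{-A_0^Ts}\mathbf c\mathbf c^Te^{-A_0s}$ equals $I/2$ plus sinusoids in $s$. Their frequencies are the sums $\omega_\phi+\omega_{\phi'}$, and the differences $\omega_\phi-\omega_{\phi'}$ with $\phi\ne\phi'$. Split the sum defining $Z_a$ according to the position within the period. For a separating schedule, each sinusoid yields geometric series whose ratios stay away from $1$ as $a\to0$. Hence, uniformly in $t$,

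$$Z_a(t)=\frac{\bar\nu}{4a}I+O(1).$$

In particular, $(A,C)$ is observable whenever a separating schedule exists. By Lemma B.1, the long-run average of $\operatorname{tr}(Q\hat P(t))$ is $1/\bar\nu+o(1)$ as $a\to0$. No controller has a lower state cost under this schedule.

For the controller of Appendix B, the trace of (B.2) is

$$e^{2a\Delta^{p_k}}\operatorname{tr}\hat P[k]-\operatorname{tr}\hat P[k+1]+O(a^3).$$

Since $\hat P[k]=O(a)$, its long-run average is $O(a^2)$. By (B.3), the second term of (B.4) then adds only $O(a)$ to the cost. The best cost under a separating schedule is therefore

$$1/\bar\nu+\lambda_r\bar\rho+o(1), \tag{C.6}$$

where $\bar\rho$ is the average penalty rate of the schedule.

Now suppose that $1/\Delta^j\in\Phi$ and $p_k\equiv j$. The blocks $\phi=0$ and $\phi=1/\Delta^j$ of $e^{A\Delta^j}$ coincide. Take the vector with $(1,0)$ in one of these blocks, $(-1,0)$ in the other, and zeros elsewhere. It lies in the kernel of $Z_a(\tau_k)$, so $Z_a(t)$ is singular for every $t$. Lemma B.1 gives $\operatorname{tr}\hat P(t)\ge a^3e^{2at}$. Thus

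$$1/\Delta^j\in\Phi\quad\Longrightarrow\quad\mathcal J^j=\infty . \tag{C.7}$$

**Nested menus.** Take $\Phi=\{0,1/\Delta^2,\dots,1/\Delta^D\}$. By (C.7), $\min_j\mathcal J^j=\mathcal J^1$. The schedule $p_k\equiv1$ is separating, because $0<|\phi-\phi'|h<1$.

Fix a mode $i$, and let $M$ be a multiple of $d_2\cdots d_D$. Let $\gamma$ consist of $M$ uses of mode $i$ followed by one use of mode $1$. Its duration $T=(Md_i+1)h$ satisfies $\phi T\equiv\phi h\pmod1$ for all $\phi\in\Phi$. Hence repeating $\gamma$ is also separating. Apply (C.6) to both schedules, and let first $a\to0$ and then $M\to\infty$. This gives

$$\sup\mathcal G\ge\frac{\Delta^1/\nu_1+\lambda_r\rho^1}{\Delta^i/\nu_i+\lambda_r\rho^i}.$$

For $\lambda_r=0$ and a suitable $\mathbf v$, the right side is $\eta_i$. As $\lambda_r\to\infty$, it tends to $\rho^1/\rho^i$. Maximizing over $i$ proves item 1.

**Other menus.** Take $\Phi=\{0,1/\Delta^1,\dots,1/\Delta^D\}$. All static costs are infinite by (C.7), so it remains to find one separating schedule. The nonzero differences $\delta=\phi-\phi'$ satisfy $|\delta|\le1/\Delta^1$. Choose $j$ such that $\Delta^j/\Delta^1$ is not an integer.

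If this ratio is irrational, the durations $M\Delta^j+\Delta^1$, $M\ge1$, are pairwise incommensurable. Each $\delta$ then excludes at most one $M$, so some $M$ works.

If the ratio is rational, write $\Delta^1$ and $\Delta^j$ as coprime integer multiples of some $\tau<\Delta^1$. For every large prime $N$, some schedule in modes $1$ and $j$ has duration $N\tau$. Since $0<|\delta\tau|<1$, the number $N\delta\tau$ is an integer for at most one prime $N$. So some prime works, which proves item 2. ∎

### C.4 Proof of Proposition 7

Choose $\Delta^1+\Delta^i<s_0<s_1<2\Delta^i$ and $\chi\ge1$. In (B.1), take

$$A_0=\operatorname{diag}(0,\chi),\qquad\mathbf c=(1,1)^T,\qquad Q=\operatorname{diag}\big(1/(2a),\,e^{-2\chi s_0}\big),$$

and choose $\mathbf v$ with $\nu_i/\Delta^i=\eta_i\nu_1/\Delta^1$.

For a periodic schedule, let $s(t)$ be the age of the newest delivered measurement. As $a\to0$, the entries of $Z_a(t)$ satisfy

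$$Z_{11}=\frac{\bar\nu}{2a}+O(1),\qquad Z_{12}=O(1),\qquad Z_{22}\to\sum_{\tau_{l+1}\le t}\nu_{p_l}e^{-2\chi(t-\tau_l)},$$

uniformly in $t$. The last sum is within constant factors of $e^{-2\chi s(t)}$, and these factors do not depend on $\chi\ge1$. Thus $(Z_a^{-1})_{11}=(1+o(1))\,2a/\bar\nu$, and for small $a$ the entry $(Z_a^{-1})_{22}$ is within such factors of $e^{2\chi s(t)}$. We apply Lemma B.1 in three cases.

*Static modes $j<i$.* Here $\eta_j\le1$, so $\mathcal J^j\ge\Delta^j/\nu_j-o(1)\ge\Delta^1/\nu_1-o(1)$.

*Static modes $j\ge i$.* The age runs through $[\Delta^j,2\Delta^j)$, so it exceeds $s_1$ for a fixed positive fraction of the time. Hence $\liminf_{a\to0}\mathcal J^j$ is at least a constant times $e^{2\chi(s_1-s_0)}$.

*Alternating modes $1$ and $i$.* The age never exceeds $\Delta^1+\Delta^i$. Use the controller of Appendix B. In (B.4), $\Lambda$ is diagonal with entries in $[1/2,1]$, because a scalar linear system with constant input moves monotonically. The $(1,1)$ entry of (B.2) has long-run average $O(a^2)$, as in C.3. The $(2,2)$ entry is at most $\hat P_{22}(\tau_{k+1}^-)=O(e^{2\chi(\Delta^1+\Delta^i)})$. By (B.3) and (B.4),

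$$\limsup_{a\to0}\mathcal J^\star\le\frac{\Delta^1+\Delta^i}{\nu_1+\nu_i}+O\big(e^{-2\chi(s_0-\Delta^1-\Delta^i)}\big).$$

Letting $\chi\to\infty$ proves the stated inequality. The last claim follows from $\Delta^2\ge2\Delta^1$ and Theorem 6. ∎

### C.5 Proof of Theorem 8

For an axis of intensity $w$, put $\theta_f=(w\langle R\rangle_f)^{-1/4}$. Define

$$\Psi(f)=\lambda_r\langle\rho\rangle_f+\sum_{\text{axes}}w\Big[q\big(m_3(f)+\theta_f^3\big)+q'\big(m_1(f)+\theta_f\big)\Big].$$

We need two lemmas.

**Lemma C.1.** *A policy with occupation vector $f$ has $\mathcal J\ge\Psi(f)/24$.*

*Proof.* Consider one axis, and take time averages along the horizons that define $f$. At time $\tau_k+s<\tau_{k+1}$, Lemma A.1 bounds the conditional variances of $\xi$ and $\dot\xi$ below by $ws^3/3$ and $ws$. Their averages are therefore at least $wm_3(f)/12$ and $wm_1(f)/2$.

For a second bound, fix $\theta>0$, a time $t\ge\theta$ and a realized schedule. On $[t-\theta,t]$, decompose the increments of the Wiener disturbance into a Brownian bridge and an independent linear term. The linear term is a constant acceleration $X\sim\mathcal N(0,w/\theta)$. Reveal the initial state and every part of the disturbances except $X$. The posterior precision of $X$ is then

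$$I_t=\frac\theta w+\sum_{k:\ t-\theta\le\tau_k,\ \tau_{k+1}\le t}\frac{(\tau_k-t+\theta)^4}{4\sigma^{p_k}} . \tag{C.8}$$

Hence the conditional variances of $\xi(t)$ and $\dot\xi(t)$ are at least $\theta^4/(4I_t)$ and $\theta^2/I_t$.

Each measurement contributes at most $\theta^5/(20\sigma^{p_k})$ to the time integral of $I_t$. The average of $\mathbb EI_t$ is thus at most $\theta/w+\langle R\rangle_f\theta^5/20$. For $\theta=\theta_f$, this equals $21\theta_f/(20w)$. By Jensen's inequality, the two average variances are at least $w\theta_f^3/5$ and $w\theta_f/2$. Taking the mean of the first and second bounds proves the lemma. ∎

**Lemma C.2.** *Let a schedule repeat a block of duration $T$, over which $\sum_k1/\sigma^{p_k}=\bar RT$. Let $\ell$ be the least multiple of $T$ with $\ell\ge(w\bar R)^{-1/4}$. There is a linear controller for the axis such that, from any initial state,*

$$\mathbb E\,\xi(t)^2=O(w\ell^3),\qquad\mathbb E\,\dot\xi(t)^2=O(w\ell)\qquad(t\ge4\ell),$$

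*with absolute constants.*

*Proof.* Rescale time by $\ell$ and position by $\sqrt{w\ell^3}$, so that $\ell=w=1$. The measurements taken in $[j,j+1)$ are delivered by time $j+1$, and their total precision is at least $1$. Let $y_j$ be their precision-weighted mean. Let $j+\bar s$, with $0\le\bar s<1$, be the corresponding mean of their acquisition times. After subtracting the known effect of the inputs, for $j\ge2$ we have

$$y_{j-1}=\xi(j)-(1-\bar s)\dot\xi(j)+\epsilon_j,\qquad y_{j-2}=\xi(j)-(2-\bar s)\dot\xi(j)+\epsilon_j' .$$

The errors involve only the measurement noise and the disturbance on $[j-2,j]$. They are centered, with variances at most $1+8/3$. Solving these two equations gives estimates $\hat\xi$ and $\hat\upsilon$ of $\xi(j)$ and $\dot\xi(j)$, with mean square errors $O(1)$.

Use zero input on $[0,2)$, and the constant input $-\hat\xi-\frac32\hat\upsilon$ on $[j,j+1)$ for $j\ge2$. The closed-loop matrix

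$$\begin{bmatrix}1/2&1/4\\-1&-1/2\end{bmatrix}$$

has square zero. For $j\ge4$, the state at time $j$ is therefore a fixed linear combination of two estimation errors and two disturbance terms. Its second moment is $O(1)$. The same then holds for the input and for the state on $[j,j+1]$. ∎

Apply Lemma C.1 with $f=\mathbf e_j$, and Lemma C.2 with $T=\Delta^j$, for which $\ell\le\Delta^j+\theta_{\mathbf e_j}$. This gives

$$\Psi(\mathbf e_j)/24\le\mathcal J^j\le O(\Psi(\mathbf e_j)). \tag{C.9}$$

**Item 1.** Given a policy with occupation vector $f$, choose $j$ attaining the minimum in (5). All four ratios are at most $g$, and $\theta_{\mathbf e_j}/\theta_f\le g^{1/3}\le g$. Comparing term by term gives $\Psi(\mathbf e_j)\le g\Psi(f)$. Now use (C.9) and Lemma C.1.

**Item 2.** Let $f$ attain the maximum in (5), and set $\lambda_r=1/\langle\rho\rangle_f$. Give the first axis an intensity $w$ so large that $(wR^i)^{-1/4}\le\Delta^i$ for all $i$. Give it the weights $q=1/(wm_3(f))$ and $q'=1/(wm_1(f))$.

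Consider a periodic schedule with one run of $\lceil Nf_i/\Delta^i\rceil$ consecutive uses of each mode $i$ with $f_i>0$. At the start of each run, restart the controller of Lemma C.2 on the first axis, with $\ell=\Delta^i$. For large $N$, the second moment at the end of each run is bounded independently of $N$. By linearity, so is the cost of the first four steps of the next run. These steps thus contribute $o(1)$ to the average cost as $N\to\infty$. The remaining steps contribute

$$O\big(wq\,m_3(f)+wq'm_1(f)\big)=O(1).$$

The penalty term tends to $1$, and $\bar R\to\langle R\rangle_f$. Fix $N$ so large that these costs are bounded by an absolute constant and $\bar R\ge\langle R\rangle_f/2$. Let $T$ be the period.

Give the second axis an intensity $w$ so small that its $\theta_f$ is at least $T$. Give it the weights $q=1/(w\theta_f^3)$ and $q'=1/(w\theta_f)$. Lemma C.2 applies to the whole period with $\ell\le3\theta_f$, so this axis also costs $O(1)$. Hence $\mathcal J^\star=O(1)$.

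With these weights, each of the four ratios in (5) is a term of $\Psi(\mathbf e_j)$. By (C.9), $\mathcal J^j\ge g/24$ for every $j$.

**Item 3.** Let $\vartheta=\min_j\max\{\Delta^j,(wR^j)^{-1/4}\}$. By (C.9), the best static cost is $O\big(\sum_{\text{axes}}w(q\vartheta^3+q'\vartheta)\big)$.

Use (C.8) with $\theta=\vartheta/2$. Every measurement in that sum has latency less than $\vartheta$, so its mode satisfies $R^j\le1/(w\vartheta^4)$. The processing intervals are disjoint, so the precisions $1/\sigma^{p_k}=R^{p_k}\Delta^{p_k}$ add up to at most $\theta/(w\vartheta^4)$. Hence $I_t\le2\theta/w$. For every policy and every $t\ge\theta$, the conditional variances are then at least $w\theta^3/8$ and $w\theta/2$. This matches the static cost up to an absolute constant. ∎

### C.6 Proof of Corollary 9

By Theorem 8, it suffices to show that $D^\beta/2\le g\le8D^\beta$. The ratios in (5) do not depend on the units, so take $\Delta^i=i$ and $R^i=i^{\alpha-1}$. Then $\beta=\max\{0,\beta_1,\beta_3\}$, where $\beta_s$ is defined by

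$$\beta_s\Big(\frac43+\frac{\alpha-1}{s}\Big)=\alpha-1-s,\qquad s\in\{1,3\}. \tag{C.10}$$

For the upper bound, fix $f$, write $m_s=m_s(f)\ge1$, and let

$$j=\min\Big\{D,\ \big\lceil\min_{s\in\{1,3\}}(D^\beta m_s)^{1/s}\big\rceil\Big\}.$$

The first two ratios in (5) are at most $8D^\beta$. We have $j\ge m_1$, and $\rho^i$ is convex and nonincreasing in $i$, so the fourth ratio is at most $1$.

It remains to show that $\langle R\rangle_f\le D^{4\beta/3}R^j$. This is clear if $j=D$. Otherwise, $j^s\ge D^\beta m_s$ for some $s\in\{1,3\}$. If $\alpha-1\le s$, Jensen's inequality gives $\langle R\rangle_f\le m_s^{(\alpha-1)/s}\le R^j$. If $\alpha-1>s$, then (C.10) and $\beta\ge\beta_s$ give

$$\langle R\rangle_f\le D^{\alpha-1-s}m_s\le D^{\alpha-1-s}m_s^{(\alpha-1)/s}\le D^{\alpha-1-s-\beta(\alpha-1)/s}R^j\le D^{4\beta/3}R^j .$$

For the lower bound, the case $\beta=0$ follows from $g\ge1$. Otherwise, choose $s$ with $\beta=\beta_s$. Let $f$ put mass $D^{-s}$ on mode $D$ and the rest on mode $1$. Then $m_s\le2$ and $\langle R\rangle_f\ge D^{\alpha-1-s}$. If $j^s\ge D^\beta$, one of the first two ratios is at least $D^\beta/2$. If $j^s<D^\beta$, the third ratio is at least $D^\beta$ by (C.10). ∎

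### C.7 Proof of Proposition 10

The menu is nested, $\eta=1$ and $\rho^1-\rho^2=0.7$. The sampled plant is controllable and observable, so $\mathcal J^\star<\infty$. By Corollary 5, it suffices to prove that $\kappa\ge0.105$.

Consider one axis. Here $h=1/30$, $\Sigma^1=6$, $C=[1\ \ 0]$, and

$$F=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad G=\frac1\mu\begin{bmatrix}h^2/2\\h\end{bmatrix}.$$

Both disturbance models have $W_{22}=h/2$, $W_{12}>0$ and $0<W_{11}<0.017$. Put $s=P_{11}+6$, so that $K=(k_1,k_2)^T=(P_{11}+hP_{12},\,P_{12})^T/s$. The Riccati equation reads

$$sk_2^2=h/2,\qquad sk_1k_2=hP_{22}+W_{12},\qquad sk_1^2=2hP_{12}+h^2P_{22}+W_{11}.$$

Stability gives $\det(I-F+KC)=hk_2>0$. Hence $k_1,k_2>0$ and $P_{12}=\sqrt{hs/2}\ge\sqrt{0.1}$. Subtracting $h$ times the second equation from the third gives $k_1P_{11}\le2hP_{12}+W_{11}$. Since $k_1\ge P_{11}/s$ and $s\ge6$,

$$(P_{11}/s)^2\le2h\sqrt{h/12}+0.017/6<0.01 .$$

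Thus $6/s>0.9$, and the third equation gives $6k_1^2\ge1.8h\sqrt{0.1}$.

Write $L=-\mu(l_1,l_2)$. Stability of $F+GL$ gives

$$\det(I-F-GL)=h^2l_1>0,\qquad\det(F+GL)=1-hl_2+h^2l_1/2<1 .$$

So $l_1,l_2>0$, and all entries of $\Xi$ are positive. Taking $\mathbf x=(1,0)^T$ and $\mathbf u=0$ in (3) gives $\Xi_{11}=2h$. Adding the three axes,

$$\kappa\ge\frac3h\cdot6k_1^2\,\Xi_{11}\ge10.8\,h\sqrt{0.1}>0.11 .\qquad∎$$
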